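# HOW MUCH MOMENTUM CAN p-THRESHOLDING TOLERATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The iterative $p$-thresholding algorithm of Voronin and Chartrand runs faster in experiments when FISTA momentum is added. We show that for every $p<1$, however close to the convex case, this accelerated iteration can fail to converge. It fails from the zero initial guess, on an open set of normalized least squares problems. In contrast, momentum capped below $(3-p)/(4-2p)$ gives convergence on every normalized problem, including for negative $p$. The cap is asymptotically sharp at both ends: the critical momentum is $1-(1-p)/2+O((1-p)^{6/5})$ as $p\to1$, and it tends to $1/2$ as $p\to-\infty$. The counterexamples rest on an identity expressing soft thresholding as an average of $p$-thresholdings.

***Index Terms***— inverse problems, sparsity, thresholding, acceleration, nonconvex optimization

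## 1. INTRODUCTION

Sparse solutions of a linear system $Ax\approx b$, with $A\in\mathbb R^{m\times N}$, are often computed by alternating a gradient step with a thresholding step. Soft thresholding gives ISTA [2], and adding momentum gives FISTA [3]. To reduce the bias of soft thresholding, Voronin and Chartrand [1] use the function
$$R_{\tau,p}(z)=\operatorname{sgn}(z)\max\{0,|z|-\tau|z|^{p-1}\},\qquad p<1,$$
applied to each entry. They report that FISTA momentum also speeds up this iteration, and they describe the combination as a heuristic.

A *schedule* is a sequence $\beta_n\in[0,1]$. For any sequence $(x^n)$ we write
$$\hat x^n=x^n+\beta_n(x^n-x^{n-1}),\qquad x^{-1}=x^0.$$
The accelerated iteration is
$$x^{n+1}=R_{\tau,p}\big(\hat x^n+A^Tb-A^TA\hat x^n\big).\tag{1}$$
As in [1], we always assume the normalization $\|A\|_2<1$. The FISTA schedule has $\beta_n\to1$.

In this paper, we ask how much momentum must be given up when $p$ is lowered from 1. Define the *critical momentum* $\beta_*(p)$ as the infimum of the constant values $\beta_n\equiv\beta$ for which (1) fails to converge on some problem, of any size. One might expect $\beta_*(p)=1$ for $p$ near 1, since the loss is a convex quadratic and the penalty is nearly convex. We prove instead that
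$$\frac{3-p}{4-2p}\le\beta_*(p)<1\qquad\text{for all }p<1,$$
and that
$$\lim_{p\uparrow1}\frac{1-\beta_*(p)}{1-p}=\frac12,\qquad\lim_{p\to-\infty}\beta_*(p)=\frac12.$$

Sec. 2 studies averages of thresholding functions. Sec. 3 proves convergence below the cap. Sec. 4 constructs problems on which the iteration oscillates forever, and Sec. 5 discusses earlier work.

## 2. AVERAGES OF THRESHOLDING FUNCTIONS

Throughout, $\varepsilon=1-p>0$ and $L=2-p$. Rescaling $x$ and $b$ by $\tau^{1/L}$ reduces (1) to the case $\tau=1$, so we work with $R=R_{1,p}$. This function is odd, vanishes on $[-1,1]$, and equals $z-z^{-\varepsilon}$ for $z>1$. It is nondecreasing and $L$-Lipschitz, with
$$|R(z)|\le|z|,\qquad|R(z)-z|\le1.$$

Let $S_h$ denote soft thresholding at level $h$. It is an average of the functions $hR(z/h)$, which are $p$-thresholdings at level $h$.

**Lemma 2.1.** *For every $p<1$ and $z\in\mathbb R$,*
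$$S_1(z)=\frac1LR(z)+\frac\varepsilon L\int_1^\infty hR(z/h)\,\frac{dh}{h^2}.\tag{2}$$
*The weights on the right have total mass one.*

*Proof.* Both sides are odd and vanish on $[-1,1]$. For $z>1$ the integral equals
$$\int_1^z\big(zh^{-2}-h^{\varepsilon-1}z^{-\varepsilon}\big)\,dh=z-1-\frac{1-z^{-\varepsilon}}\varepsilon,$$
so the right side of (2) is $z-1$. The mass is $(1+\varepsilon)/L=1$. □

Fix $X=[-4,4]$. Let $\mathcal C_p$ be the closure, in the uniform norm on $X$, of the finite sums
$$d+\sum_j\nu_jh_jR\Big(\frac{s-a_j}{h_j}\Big),\qquad d,a_j\in\mathbb R,\quad h_j,\nu_j>0,\quad\sum_j\nu_j<1.\tag{3}$$
This set is convex, contains $0$, and is invariant under adding constants. We will see that (1) can imitate a scalar iteration driven by any member of $\mathcal C_p$.

**Lemma 2.2.**

*(i) The set $\mathcal C_p$ contains $s\mapsto Ls$ and every function $s\mapsto S_h(s-a)$.*

*(ii) Let $T$ be continuous and piecewise linear on $X$, with slope $\lambda$ on $K$ disjoint intervals and slope $\mu>\lambda$ elsewhere. Put $w=K(\mu-\lambda)$. Then $T\in\mathcal C_p$ provided that*
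$$w<\mu\quad\text{and}\quad\mu-1<\varepsilon(1-w).\tag{4}$$

*(iii) If $T$ is nondecreasing and Lipschitz on $X$, then $\operatorname{dist}(T,\mathcal C_p)\to0$ as $p\to-\infty$.*

*Proof.* (i) For soft thresholding, translate and rescale (2) and approximate the integral by Riemann sums. Since $R'(1+)=L$, we also have
$$hR\big(1+(s-a)/h\big)\longrightarrow L(s-a)_+\qquad(h\to\infty)\tag{5}$$
uniformly on $X$. Taking $a=-4$ gives $Ls$ up to a constant.

(ii) Write the intervals as $[a_k-h_k,a_k+h_k]$. Comparing slopes gives
$$T(s)=\text{const}+(\mu-\lambda)\sum_{k=1}^KS_{h_k}(s-a_k)+\frac{\mu-w}L\,Ls.$$
By (4), the weights are positive and their sum $w+(\mu-w)/L$ is less than one. Now apply (i).

(iii) Take $h=\sqrt L$ and set
$$T_p(s)=T(-4)+\int_XT'(a)\,R\big(1+(s-a)/h\big)\,da.$$
In the sense of (3), the total weight is $(T(4)-T(-4))/h$. Thus $T_p\in\mathcal C_p$ for large $L$. When $h\ge4$, the integrand vanishes for $a\ge s$, and so
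$$\|T_p-T\|_\infty\le\|T'\|_\infty\int_0^8\big|t/h-(1+t/h)^{-\varepsilon}\big|\,dt.$$
This tends to zero by dominated convergence. □

## 3. CONVERGENCE WITH CAPPED MOMENTUM

The penalty $g$ associated with $R$ in [1, 4] is the even function determined by
$$g(R(t))=\int_1^tu^{p-1}\,du+\tfrac12\big(1-t^{2p-2}\big),\qquad t\ge1.\tag{6}$$
It is continuous and nonnegative. Differentiation shows that $x^2/2+g(x)$ is convex with subdifferential $R^{-1}$. Since $R$ is $L$-Lipschitz, this function is $1/L$-strongly convex. Put
$$F(x)=\|Ax-b\|_2^2+2\sum_ig(x_i),\qquad\beta_-=\frac12\Big(1+\frac1L\Big)=\frac{3-p}{4-2p}.$$
We also write
$$B=I-A^TA,\qquad\|v\|_B^2=v^TBv,\qquad\Delta^n=x^n-x^{n-1},\qquad z^n=B\hat x^n+A^Tb.$$
Thus $0\prec B\preceq I$ and $x^{n+1}=R(z^n)$.

**Lemma 3.1.** *The energies $E_n=F(x^n)+\beta_-\|\Delta^n\|_B^2$ satisfy*
$$E_n-E_{n+1}\ge(\beta_--\beta_n)\big(\|\Delta^{n+1}\|_B^2+\|\Delta^n\|_B^2\big).$$

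*Proof.* Up to a constant, $F(x)+\|x-\hat x^n\|_B^2$ equals $\|x-z^n\|_2^2+2\sum_ig(x_i)$. It is $2/L$-strongly convex and is minimized at $x^{n+1}$. Comparing with its value at $x^n$ gives
$$F(x^n)-F(x^{n+1})\ge\tfrac1L\|\Delta^{n+1}\|_2^2+\|\Delta^{n+1}\|_B^2-2\beta_n\langle\Delta^{n+1},B\Delta^n\rangle.$$
Since $B\preceq I$, the right side is at least $(2\beta_--\beta_n)\|\Delta^{n+1}\|_B^2-\beta_n\|\Delta^n\|_B^2$. □

For $p<0$ the penalty is bounded, so the energy does not control motion along $\ker A$. A second decreasing quantity does.

**Lemma 3.2.** *If $\limsup\beta_n<\beta_-$, then $(x^n)$ is bounded.*

*Proof.* By Lemma 3.1, $Ax^n$ and $\Delta^n$ are bounded. We may therefore assume that $V=\ker A\ne\{0\}$. For $Z\subseteq\{1,\dots,N\}$, let $\Pi_Z$ be the orthogonal projection onto $\{v\in V:v_i=0\text{ for }i\in Z\}$, and let $\Pi=\Pi_\emptyset$.

Put $\xi^{n+1}=z^n-x^{n+1}$. Whenever $x_i^{n+1}\neq0$, the entry $\xi_i^{n+1}$ has the same sign. Since $\Pi A^T=0$,
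$$\Pi(\Delta^{n+1}-\beta_n\Delta^n)=-\Pi\xi^{n+1}.$$
The numbers $a_n=\sum_{j\ge0}\beta_n\cdots\beta_{n+j}$ are bounded and satisfy $a_n=\beta_n(1+a_{n+1})$. Hence $y^n=\Pi(x^n+a_n\Delta^n)$ satisfies, for some constant $C$,
$$y^n=y^{n+1}+(1+a_{n+1})\Pi\xi^{n+1},\qquad\|y^n-x^n\|_2\le C.\tag{7}$$

Let $\chi$ be the smallest nonzero value of $\|\Pi_Ze_i\|_2$. Choose $0=D_0<\dots<D_N$ with $\chi\sqrt{D_{k+1}-D_k}>\sqrt{D_k}+C$, and define
$$\Psi(y)=\max_Z\big(\|\Pi_Zy\|_2^2+D_{|Z|}\big),\qquad y\in V.$$
Let $Z$ attain the maximum at $y^{n+1}$. Put $k=|Z|$ and $q=\Pi_Zy^{n+1}$. Comparison with the empty set gives $\|y^{n+1}-q\|_2^2\le D_k$.

Suppose $q_i\ne0$. Then $i\notin Z$, and adding $i$ to $Z$ lowers the squared norm of the projection by $q_i^2/\|\Pi_Ze_i\|_2^2$. By maximality,
$$|q_i|\ge\chi\sqrt{D_{k+1}-D_k}>\|q-x^{n+1}\|_2.$$
So $x_i^{n+1}$, and hence $\xi_i^{n+1}$, has the sign of $q_i$. It follows that $\langle q,\xi^{n+1}\rangle\ge0$, and (7) gives
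$$\Psi(y^n)\ge\|q+(1+a_{n+1})\Pi_Z\xi^{n+1}\|_2^2+D_k\ge\Psi(y^{n+1}).$$
Since $\Psi(y)\ge\|y\|_2^2$, both $(y^n)$ and $(x^n)$ are bounded. □

**Theorem 3.3.** *Let $p<1$ and $\limsup\beta_n<(3-p)/(4-2p)$. For every $A$ with $\|A\|_2<1$ and all $b$ and $x^0$, the iterates (1) converge to a fixed point of $x\mapsto R(x+A^Tb-A^TAx)$.*

*Proof.* We use the following case of [5, Thm. 2.9]. Let $E$ be continuous and have the Kurdyka–Łojasiewicz property. Then a bounded sequence $(U^n)$ converges if, for some $c_1,c_2>0$,
$$E(U^n)-E(U^{n+1})\ge c_1\|U^{n+1}-U^n\|_2^2,$$
$$\operatorname{dist}\big(0,\partial E(U^{n+1})\big)\le c_2\|U^{n+1}-U^n\|_2.$$

Take $E(x,x')=F(x)+\beta_-\|x-x'\|_B^2$ and $U^n=(x^n,x^{n-1})$. By (6), $E$ is definable in the real exponential field. This structure is o-minimal [6], so $E$ has the Kurdyka–Łojasiewicz property [7].

Lemma 3.2 gives boundedness, and Lemma 3.1 gives the first inequality for large $n$. The second follows from the optimality condition
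$$2B(\beta_n\Delta^n-\Delta^{n+1})\in\partial F(x^{n+1}).$$
Thus $(x^n)$ converges. Its limit is a fixed point by continuity of $R$. □

For the values $p=3/4$, $0.65$ and $1/4$ used in [1], it is therefore safe to cap the FISTA schedule at $0.89$, $0.87$ and $0.78$, respectively.

## 4. FAILURE OF ACCELERATION

We say that a schedule *fails robustly* for $p$ if there is an $m$ with the following property. For every $N\ge m$, there is a nonempty open set of pairs $(A,b)\in\mathbb R^{m\times N}\times\mathbb R^m$, with $\|A\|_2<1$, on which the iterates (1) started at $x^0=0$ are bounded and satisfy
$$\liminf_{n\to\infty}\|x^{n+1}-x^n\|_2>0.$$

We first construct cycles of a scalar iteration, and then transfer them to (1). Let $T$ be continuous on $X$ and let $\beta\in[0,1]$. A *stable $\beta$-cycle* of $T$ is a periodic sequence $(\sigma_k)$ in $[-1,1]$, with $\sigma_{k+1}\ne\sigma_k$ for all $k$, such that
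$$T(\eta_k)=\sigma_{k+1},\qquad\text{where }\eta_k=(1+\beta)\sigma_k-\beta\sigma_{k-1},$$
and $T$ is affine near each $\eta_k$ with a common slope $\lambda\in(0,1)$.

**Lemma 4.1.** *Let $K\ge2$ be an integer, $\theta=\pi/K$, and $\phi,\psi>0$ with $\phi+\psi=\theta/2$. Define*
$$H=P+iQ=\frac1{(1+\beta)e^{-i\theta}-\beta e^{-2i\theta}},$$
$$\lambda=P-Q\cot\psi,\qquad\mu_0=P+Q\cot\phi.$$
*Suppose $\lambda>0$. For every $\mu>\mu_0$ there is a continuous piecewise linear $T$ on $X$, with slope $\lambda$ on $K$ disjoint intervals and slope $\mu$ elsewhere, that has a stable $\beta$-cycle.*

*Proof.* We have
$$|H|^{-2}=1+2\beta(1+\beta)(1-\cos\theta),\qquad Q=|H|^2\sin\theta\,(1+\beta-2\beta\cos\theta).\tag{8}$$
Thus $|H|\le1$ and $Q>0$, so $\lambda<1$ and $\lambda<\mu_0$. Put $\sigma_{k+1}=\operatorname{Re}(He^{i(k\theta+\phi)})$. Then $\eta_k=\cos(k\theta+\phi)$.

The $2K$ points $(\eta_k,\sigma_{k+1})$ are
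$$(\cos t,\ P\cos t-Q\sin t),\qquad t=k\theta+\phi,\quad0\le k<K,$$
$$(\cos t,\ P\cos t+Q\sin t),\qquad t=k\theta-\phi,\quad1\le k\le K.$$
The two families of angles alternate in $(0,\pi)$, with gaps $2\psi,2\phi,\dots,2\phi,2\psi$. Because
$$\frac{\sin t+\sin t'}{\cos t-\cos t'}=\cot\frac{t'-t}2,$$
the linear interpolant of these points has slopes $\lambda,\mu_0,\dots,\mu_0,\lambda$.

Extend the interpolant to $X$ with slope $\lambda$. Within each interval of slope $\mu_0$, use slope $\mu$ on a smaller concentric interval and slope $\lambda$ on the rest, keeping the total rise unchanged. The resulting $T$ has slope $\lambda$ near every $\eta_k$. It is strictly increasing and $\eta_k\neq\eta_{k-1}$, so $\sigma_{k+1}\ne\sigma_k$. □

**Proposition 4.2.** *Suppose $T$ has a stable $\beta$-cycle. There is $\rho>0$ such that, whenever $p<1$ and $\operatorname{dist}(T,\mathcal C_p)<\rho$, every schedule with $\limsup|\beta_n-\beta|<\rho$ fails robustly for $p$.*

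*Proof. Step 1: a trap around the cycle.* Both roots of $z^2-\lambda(1+\beta)z+\lambda\beta$ lie in the open unit disk, because $0\le\lambda\beta<1$ and the polynomial is positive at $\pm1$. Hence there is a norm $|\cdot|_*$ on $\mathbb R^2$, dominating the maximum norm, in which the map
$$(e,e')\mapsto\big(\lambda(1+\beta)e-\lambda\beta e',\ e\big)$$
has norm $q<1$.

Choose $0<r\le1/4$ so that, for all $k$, $T$ is affine within distance $4r$ of $\eta_k$ and $|\sigma_{k+1}-\sigma_k|\ge3r$. Set
$$\rho=\frac{(1-q)r}{5\,|(1,0)|_*}.$$
For a scalar sequence $(s^n)$, put $e_n=s^n-\sigma_n$. Call the sequence *trapped at time $n$* if $|(e_n,e_{n-1})|_*\le r$.

Suppose it is trapped at time $n$ and $|\beta_n-\beta|\le\rho$. Since $|s^n-s^{n-1}|\le3$, the number $\hat s^n-\eta_n$ differs from $(1+\beta)e_n-\beta e_{n-1}$ by at most $3\rho$. In particular, $|\hat s^n-\eta_n|\le4r$ and $\hat s^n\in X$. If also
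$$|s^{n+1}-T(\hat s^n)|\le2\rho,\tag{9}$$
then $|(e_{n+1},e_n)|_*\le qr+5\rho|(1,0)|_*=r$. So the sequence remains trapped.

*Step 2: entering the trap from zero.* Fix $p$ and a schedule as in the statement. Choose $n_0\ge2$ with $|\beta_n-\beta|\le\rho$ for $n\ge n_0$. Choose $T_1$ of the form (3) with $|T_1-T|<\rho$ on $X$.

We introduce a second variable that acts as a clock:
$$\omega^{n+1}=\kappa\hat\omega^n+\tfrac14,\qquad\omega^{-1}=\omega^0=0,\qquad0<\kappa<\tfrac14.$$
By induction, $|\omega^n|\le1$. Since $3\kappa<1$, the sequence converges to $\omega^*=1/(4-4\kappa)$. Moreover,
$$\hat\omega^n-\omega^*=-\omega^*\pi_n(\kappa),$$
where $\pi_n$ is a polynomial of degree $n$ with leading coefficient $\prod_{j=1}^n(1+\beta_j)$. Choose $\kappa$ outside the countable set of roots of the polynomials $\pi_n$ and $\pi_n-\pi_k$, $n\ne k$. Then the values $\hat\omega^n$ are distinct and differ from their limit.

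We can therefore find a Lipschitz, piecewise linear $f$ that vanishes at $\hat\omega^n$ for $n\ge n_0$ and has any prescribed values at $\hat\omega^0,\dots,\hat\omega^{n_0-1}$. Prescribe them so that the solution of
$$s^{n+1}=T_1(\hat s^n)+f(\hat\omega^n),\qquad s^{-1}=s^0=0,$$
has $s^n=\sigma_n$ for $1\le n\le n_0$. In particular, $|\hat s^n|\le3$ for $n\le n_0$.

An *$\alpha$-orbit* is a finite or infinite sequence $(s^n,\omega^n)$, starting from zero, whose steps satisfy
$$|s^{n+1}-T_1(\hat s^n)-f(\hat\omega^n)|\le\alpha,\qquad|\omega^{n+1}-\kappa\hat\omega^n-\tfrac14|\le\alpha.\tag{10}$$
We claim that for small $\alpha>0$, every $\alpha$-orbit has $(\hat s^n,\hat\omega^n)\in X^2$ throughout and is trapped at all times $n\ge n_0$.

Indeed, by induction its clock differs from the exact one by at most $4\alpha$. So $\hat\omega^n\in X$, and $f(\hat\omega^n)$ differs from its exact value by $O(\alpha)$, uniformly in $n$. Up to time $n_0$ the claim follows by continuity. Afterwards, (10) implies (9) for small $\alpha$, and Step 1 applies. Fix such an $\alpha$.

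*Step 3: writing the update with $R$.* We claim that there are an integer $M\geq1$ and finitely many triples $(u_i,v_i,c_i)$, $1\le i<m$, with $\|u\|_2^2<M$ and
$$\Big|\frac1M\sum_iu_iR(u_is+v_i\omega+c_i)-T_1(s)-f(\omega)\Big|<\frac\alpha2\quad\text{on }X^2.\tag{11}$$
It suffices to obtain such an approximation by a sum $\sum_j\gamma_ju_jR(u_js+v_j\omega+c_j)$ with $\gamma_j>0$ and $\sum_j\gamma_ju_j^2<1$. We can then perturb the $\gamma_j$ to rationals with a common denominator $M$, and repeat the $j$th triple $M\gamma_j$ times.

Each nonconstant term of (3) has this form, with $u_j=1/h_j$, $v_j=0$ and $\gamma_j=\nu_jh_j^2$. These terms contribute $\sum_j\nu_j<1$ to $\sum_j\gamma_ju_j^2$.

On $X$, the remainder $d+f(\omega)$ is a linear combination of ramps $(\omega-a)_+$. By (5), it is uniformly approximated by a finite sum of terms $\ell R(v\omega+c)$ with $\ell\ne0$. Approximate each such term by taking $u=\zeta\operatorname{sgn}\ell$ and $\gamma=|\ell|/\zeta$. As $\zeta\downarrow0$, both the error and the contribution $\gamma u^2=\zeta|\ell|$ tend to zero. This proves (11).

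*Step 4: the least squares problem.* Index the coordinates from $0$ to $N-1$. For small $t>0$, put
$$B_0=\begin{pmatrix}\kappa&t^2v^T\\t^2v&uu^T/M+tI\end{pmatrix},\qquad c=\Big(\frac1{4t^2},c_1,\dots,c_{m-1}\Big)^T.$$
The diagonal blocks have eigenvalues at least $t$ and bounded away from 1, and the off-diagonal part has norm $O(t^2)$. Thus $0\prec B_0\prec I$. Define
$$A_0=\big[(I-B_0)^{1/2}\ \ 0\big]\in\mathbb R^{m\times N},\qquad b_0=(I-B_0)^{-1/2}c.$$
Then $\|A_0\|_2<1$.

Let $C=1+\max_{1\le i<m}(4|u_i|+4|v_i|+|c_i|)$. Let $Y$ be the compact set of vectors $y$ with
$$|y_0|\le4t^{-2},\qquad|y_i|\le3C\ \ (1\le i<m),\qquad y_i=0\ \ (i\ge m).$$
On an open neighborhood of $(A_0,b_0)$ we have $\|A\|_2<1$, and each entry of $y+A^T(b-Ay)$ is within $t$ of its value at $(A_0,b_0)$, for all $y\in Y$. Run (1) from zero for any $(A,b)$ in this neighborhood, and set
$$s^n=\frac1M\sum_{i=1}^{m-1}u_ix_i^n,\qquad\omega^n=t^2x_0^n.$$

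We show by induction that this is an $\alpha$-orbit, that $|x_i^n|\le C$ for $1\le i<m$, and that $x_i^n=0$ for $i\ge m$. If these statements hold through time $n$, Step 2 gives $(\hat s^n,\hat\omega^n)\in X^2$, so $\hat x^n\in Y$. Therefore
$$\begin{aligned}
t^2z_0^n&=\kappa\hat\omega^n+\tfrac14+O(t^3),\\
z_i^n&=u_i\hat s^n+v_i\hat\omega^n+c_i+O(t)&&(1\le i<m),\\
|z_i^n|&\le t&&(i\ge m),
\end{aligned}$$
with constants independent of $n$, $t$ and $(A,b)$.

For small $t$, the required bounds on $x^{n+1}=R(z^n)$ follow. By (11) and the Lipschitz property of $R$, the first error in (10) is at most $\alpha/2+O(t)$. Since $|R(z)-z|\le1$, the second is $O(t^2)$. Fixing $t$ small enough closes the induction.

The iterates are thus bounded, and $(s^n)$ is trapped from time $n_0$ on. Hence $|s^{n+1}-s^n|\ge r$, which gives $\|x^{n+1}-x^n\|_2\ge rM/\|u\|_2$ for all $n\ge n_0$. □

We can now prove the main result.

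**Theorem 4.3.** *For every $p<1$ there is $\beta_+(p)<1$ such that every schedule converging to a limit in $(\beta_+(p),1]$ fails robustly for $p$. In particular, the FISTA schedule fails robustly for every $p<1$. One can choose $\beta_+$ so that*
$$\beta_+(p)=1-\frac{1-p}2+O\big((1-p)^{6/5}\big)\quad(p\uparrow1),\qquad\lim_{p\to-\infty}\beta_+(p)=\frac12.$$
*The critical momentum $\beta_*(p)$ satisfies the same two relations.*

*Proof.* Call $\beta$ *bad* for $p$ if every schedule with limit $\beta$ fails robustly. By (8) and the definition of $H$, uniformly in $\beta\in[0,1]$,
$$P=1+O(\theta^2),\qquad Q=\theta\big(1-\beta+O(\theta^2)\big).\tag{12}$$

Let $\delta>0$ be small and suppose $1-\beta\le\delta^5/2$. In Lemma 4.1 take $K=\lceil\delta^{-3}\rceil$ and $\psi=\delta\theta$. Then
$$\theta^2=O(\delta^6),\qquad\theta\cot\phi=2+O(\delta),\qquad\theta\cot\psi\le1/\delta.$$
By (12),
$$\mu_0=1+2(1-\beta)+O(\delta^6),\qquad\mu_0-\lambda=O(\delta^4),\qquad K(\mu_0-\lambda)=O(\delta).$$
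Write $w_0=K(\mu_0-\lambda)$. There are thus absolute constants $C_0\ge1$ and $0<\delta_0<1/C_0$ such that the conditions
$$\delta\le\delta_0,\qquad2(1-\beta)<\delta^5-C_0\delta^6\tag{13}$$
imply
$$\lambda>0,\qquad w_0<\tfrac12<\mu_0,\qquad\mu_0-1<\delta^5(1-w_0).$$

Given $p<1$, take $\delta=\min\{\varepsilon^{1/5},\delta_0\}$. Under (13), condition (4) holds for $\mu$ slightly larger than $\mu_0$. By Lemmas 4.1 and 2.2(ii), some $T\in\mathcal C_p$ has a stable $\beta$-cycle. By Proposition 4.2, $\beta$ is bad.

Let $\beta_+(p)$ be the infimum of the numbers $\beta'\in[0,1]$ for which all of $[\beta',1]$ is bad. Together with Theorem 3.3, we have shown that
$$1-\frac\varepsilon{2(1+\varepsilon)}\le\beta_*(p)\le\beta_+(p)\le1-\frac{\delta^5-C_0\delta^6}2<1.\tag{14}$$
This proves the first assertion and the expansions as $p\uparrow1$.

Finally, fix $\beta'\in(1/2,1)$ and let $\beta\in[\beta',1]$. By (12),
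$$P-Q\cot(\theta/2)\to2\beta-1>0\qquad(K\to\infty).$$
So $\lambda>0$ when $K$ is large and $\psi$ is close to $\theta/2$. Lemma 4.1 gives an increasing Lipschitz $T$, independent of $p$, with a stable $\beta$-cycle. By Lemma 2.2(iii) and Proposition 4.2, a fixed neighborhood of $\beta$ in $[0,1]$ is bad for all sufficiently negative $p$.

Finitely many of these neighborhoods cover $[\beta',1]$. Hence $\limsup_{p\to-\infty}\beta_+(p)\le\beta'$. Since $\beta'>1/2$ was arbitrary and the left side of (14) exceeds $1/2$, both limits follow. □

The matrices constructed here are structured and have norm close to 1, and we have not estimated their size. The theorem concerns the worst case and does not conflict with the experiments in [1]. The exact value of $\beta_*(p)$ at a fixed $p<1$ remains undetermined.

## 5. RELATION TO PRIOR WORK

The iteration and its heuristic acceleration come from Voronin and Chartrand [1]. Woodworth and Chartrand [4] prove convergence without momentum, under additional hypotheses when $p<0$. For $p=1$, the iterates of FISTA converge by recent results [8, 9]. Theorem 4.3 shows that this guarantee extends to no $p<1$.

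Sufficient conditions for convergence of inertial methods with nonconvex penalties appear in [10, 11], and Li and Lin [12] safeguard FISTA by monitoring the objective. Lemma 3.1 is an energy estimate of the kind used in that literature, and the passage to convergence follows [5]. Lemma 3.2 removes the usual boundedness hypothesis. Its idea is related to the boundedness theorems for the perceptron [13] and for products of affine projections [14].

Piecewise linear examples with attracting cycles were used for the heavy ball method by Lessard, Recht and Packard [15]. Cycles built from roots of unity were used by Goujaud, Taylor and Dieuleveut [16]. Lemma 4.1 draws on both ideas. In those works the objective may be chosen freely within a function class. Here the penalty is prescribed, and only $A$ and $b$ may vary. Identity (2) and Proposition 4.2 overcome this restriction, and they do so with little enough loss to match the energy bound to first order at the convex endpoint.
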